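# A FASTER NUISANCE RATE CAN MAKE THE PROFILE SAMPLER LESS ACCURATE

Claude

*Autonomous unpublished manuscript*

Known error bounds for the profile sampler improve with the convergence rate of the nuisance parameter. We ask what happens to the actual coverage when a faster rate arises within a given model. The setting is partly linear binary regression with a scalar parameter of interest, bounded covariates, a strictly log-concave link and a bounded convex nuisance class. We show that profiling acts as an additional log-concave prior. This yields finite-sample upper and lower bounds on the coverage error of one-sided credible limits, in terms of how the complexity of the class changes along the least favorable direction.

In the Cox model with current status data, suppose that a weighted conditional mean of the covariate increases with the examination time. Flattening the baseline to obtain the nuisance rate $n^{-r}$, $1/3<r<1/2$, then gives a coverage error of exact order $n^{r-1/2}$, and every baseline with this rate has at least this error on average over levels. In the partly linear normal model with current status data, under smoothness and nontangency conditions, tightening the Sobolev constraint gives any rate $2/5<r\le 7/16$ and an error of exact order $n^{8r-7/2}$. Both errors increase with $r$. In the Cox model, an enlargement of the nuisance class restores the bound $n^{-1/6}$ uniformly over bounded monotone log baselines.

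## 1. Introduction

Consider a semiparametric model with parameter of interest $\theta\in\Theta$ and nuisance parameter $\eta\in\mathcal H$, and let $pl_n(\theta)=\sup_{\eta\in\mathcal H}lik_n(\theta,\eta)$ be the profile likelihood. The posterior profile distribution has density proportional to $\rho(\theta)pl_n(\theta)$, where $\rho$ is a prior on $\theta$ alone. Sampling from it is the profile sampler of Lee, Kosorok and Fine [12]. Its first-order justification rests on the quadratic expansion of Murphy and van der Vaart [14].

Cheng and Kosorok studied the higher-order accuracy of this procedure, first for a root-$n$ nuisance parameter [7] and then for a general rate $n^{-r}$, $r>1/4$ [8]. Their error bound is
$$M_n(r)=n^{-1/2}+n^{1/2-2r},$$
and their principal conclusion is that inference about $\theta$ benefits from a faster nuisance rate. Yang, Cheng and Dunson [20] reach the same conclusion for fully Bayesian posteriors. These results are upper bounds. The illustration in [8] compares two different models.

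However, $r$ also varies *within* each of the two slow-rate examples of [8]. A monotone function is estimated faster when it is flatter [4, 21]. A function in a Sobolev ball is estimated faster when the radius of the ball is chosen more tightly. Does the profile sampler gain from either improvement?

We show that it loses. Under the conditions of Section 5, the coverage error of a one-sided credible limit at any fixed level has the following exact order.

| Source of the faster rate | Range | Coverage error |
|---|---|---|
| Cox model, flatter baseline | $1/3<r<1/2$ | $n^{r-1/2}$ |
| Partly linear model, tighter radius | $2/5<r\le 7/16$ | $n^{8r-7/2}$ |

In each row the error agrees with $M_n(r)$ at the left endpoint, which is the rate considered in [8]. From there $M_n(r)$ decreases, while the error increases to a constant. In the Cox model the loss is not special to a chosen family of baselines. For every baseline satisfying our bounds, the product of the nuisance error and the average coverage error is at least of order $n^{-1/2}$, once the nuisance error is below a small multiple of $n^{-1/3}$. None of this contradicts the theorems of [8], whose constants depend on a least favorable submodel that degenerates in these regimes.

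The reason is convexity. Maximizing over $\eta$ rewards each $\theta$ by the amount of noise that $\mathcal H$ can fit near the corresponding point of the least favorable line. This reward is a concave function of $\theta$. The nuisance rate reflects its *height* at $\theta_0$, whereas the posterior is displaced by its *slope*. A concave function that is unusually low at $\theta_0$ must be steep there. Theorems 2 and 3 make this quantitative for every bounded convex class.

Several earlier ideas are related. Bias of the profile score is a classical topic [13], as is the effect of a finite-dimensional nuisance parameter on a boundary [2, 17]. The closest recent work is that of Shedden and Ekvall [18]. For a nuisance parameter of fixed dimension, they show that the limiting coverage error decays like a normal tail in the standardized distance to the boundary. They also prove that profiling over an extended set restores validity, and Theorem 6 applies that idea. In our infinite-dimensional examples the decay is only polynomial, and the error need not vanish even when the standardized distance diverges.

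Harmful effects of the choice of a nonparametric prior on a semiparametric posterior were found by Castillo [5] and by Rivoirard and Rousseau [16]. Local complexities of convex classes are used to study estimation risk in [3, 6, 15]. In particular, Prasadan and Neykov [15] relate their variation over the class to the optimality of least squares. We are not aware of an earlier lower bound on coverage error that increases with the nuisance rate.

Section 2 gives the setting. Section 3 contains an expansion of the log-profile likelihood that needs no least favorable submodel inside $\mathcal H$. The general coverage bounds are in Section 4 and the two examples in Section 5. Section 6 lists what is left open. Proofs are in the Appendix.

## 2. Background and assumptions

### 2.1. The least favorable direction

We observe $n\ge3$ i.i.d. copies of $X=(\Delta,Q,W,Z)$, where $\Delta\in\{0,1\}$, $Q$ is an offset, $W$ is real, $Z\in[0,1]$, and
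$$P(\Delta=1\mid Q,W,Z)=F\{Q+\theta W+\eta(Z)\}.$$
The true parameter is $(\theta_0,\eta_0)$. The norms of $L_2(P_Z)$ and $L_1(P_Z)$ are $\|\cdot\|$ and $\|\cdot\|_1$.

Let $\ell_i(u)$ be the log-likelihood of observation $i$ when $u$ is added to its true linear predictor. Put $\dot\ell_i=\ell_i'(0)$ and $\ddot\ell_i=\ell_i''(0)$. Given the covariates, $\dot\ell$ has mean zero, and both $\dot\ell^2$ and $-\ddot\ell$ have mean $w$, the function $F'^2/\{F(1-F)\}$ evaluated at the true predictor. Define
$$h(z)=\frac{E(wW\mid Z=z)}{E(w\mid Z=z)},\qquad V=W-h(Z),\qquad \tilde I_0=E(wV^2),\qquad L_n=\frac1{\sqrt n}\sum_iV_i\dot\ell_i .$$
Thus $h$ is the least favorable direction and $\tilde I_0$ is the usual efficient information. We do not assume that the line $\eta_0+sh$ stays in $\mathcal H$.

Let $U_n$ be the posterior profile probability of $\{\theta\le\theta_0\}$. The $\alpha$th posterior quantile is at least $\theta_0$ exactly when $U_n\le\alpha$, so its coverage error is
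$$e_n(\alpha)=\alpha-P(U_n\le\alpha).$$
We also treat the profile likelihood ratio. With $\hat\theta_n$ a maximizer of $pl_n$, put
$$R_n=\operatorname{sign}(\hat\theta_n-\theta_0)\,[2\log\{pl_n(\hat\theta_n)/pl_n(\theta_0)\}]^{1/2},$$
$U_n^*=\Phi(-R_n)$ and $e_n^*(\alpha)=\alpha-P(U_n^*\le\alpha)$. Here $\Phi$ is the standard normal distribution function, with quantiles $z_\alpha$.

### 2.2. Examples

*The Cox model with current status data* ([9]; Example 2 of [8]). Here $Z$ is the rescaled examination time, $Q=0$, $F(u)=1-\exp(-e^u)$, and $\eta$ is the logarithm of the cumulative baseline hazard. We take
$$\mathcal H_1=\{\eta:\eta\text{ nondecreasing},\ |\eta|\le B\}.$$
Unlike [8], we bound the cumulative hazard below as well as above.

*The partly linear normal model with current status data* (Example 3 of [8]). Here $Q$ is the censoring value and $F=\Phi$, after changing the signs of $W$ and $\eta$. With $J(\eta)^2=\int_0^1(\eta'')^2$ and $\mathcal J(\eta)=J(\eta)+\|\eta\|_\infty$, the class is
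$$\mathcal H_2=\{\eta:\mathcal J(\eta)\le M\}.$$
The radius $M$ is chosen by the analyst.

### 2.3. Assumptions

Fix $F$ and a number $B\ge2$. Everything else may depend on $n$. Unless stated otherwise, $c$, $C$ and $K$ are positive constants depending only on $F$ and $B$. The following are assumed throughout.

**A1.** $F$ is three times continuously differentiable, $0<F<1$ and $F'>0$. Both $\log F$ and $\log(1-F)$ have negative second derivatives.

**A2.** $|Q|,|W|\le B$, and $\Theta$ is a compact interval with $[\theta_0-1/B,\theta_0+1/B]\subset\Theta\subset[-B,B]$. The class $\mathcal H$ is convex, contains $\eta_0$, and consists of functions bounded by $B$.

**A3.** $\tilde I_0\ge1/B$.

**A4.** On $\Theta$ we have $\rho\le B$, $\rho(\theta_0)\ge1/B$ and $|\rho(\theta)-\rho(\theta_0)|\le B|\theta-\theta_0|$.

Both links above satisfy A1. We assume that the suprema below can be reduced to countable subclasses, as they can in both examples.

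### 2.4. Rates of convergence

Let $\xi_i$ be independent random signs. For $\eta\in\mathcal H$ define
$$\psi_n(\eta,u)=E\sup\Big\{\sum_i\xi_i(k-\eta)(Z_i):\ k\in\mathcal H,\ n\|k-\eta\|^2\le u\Big\},$$
$$N_n(\eta)=\inf\{u\ge\log n:\psi_n(\eta,u)\le u\},\qquad \delta_n(\eta)=\{N_n(\eta)/n\}^{1/2}.$$
We call $N_n(\eta)$ the *complexity* of $\mathcal H$ at $\eta$. The radius $\delta_n(\eta)$ solves the kind of modulus inequality that is used to find $r$ in [8].

**LEMMA 1.** *With probability at least $1-C/n$, for all $\theta\in\Theta$, every $k\in\mathcal H$ with $lik_n(\theta,k)\ge lik_n(\theta,\eta_0)$ satisfies $\|k-\eta_0\|\le C\{\delta_n(\eta_0)+|\theta-\theta_0|\}$.*

Write $M_n=N_n(\eta_0)/\sqrt n$. If $\delta_n(\eta_0)\asymp n^{-r}$ with $1/4<r<1/2$, then $M_n\asymp M_n(r)$. In the examples, $\hat\eta_\theta$ denotes a measurable maximizer of $lik_n(\theta,\cdot)$.

## 3. Second-order asymptotic expansion

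Define
$$G_n(s)=\sup_{k\in\mathcal H}\sum_i\big[\ell_i\{(k-\eta_0-sh)(Z_i)\}-\ell_i(0)\big],\qquad g_n(t)=G_n(-t/\sqrt n)-G_n(0).$$
Thus $G_n(s)$ is the gain in log-likelihood from fitting the noise with the class recentered at $\eta_0+sh$.

**THEOREM 1.** *The functions $G_n$ and $\log pl_n$ are concave. With probability at least $1-C/n$, for each $A\ge1$ and all $|t|\le A\sqrt{\log n}$ with $\theta_0+t/\sqrt n\in\Theta$,*
$$\Big|\log\frac{pl_n(\theta_0+t/\sqrt n)}{pl_n(\theta_0)}-tL_n+\tfrac12\tilde I_0t^2-g_n(t)\Big|\le C_AM_n|t|. \tag{1}$$
*The constant $C_A$ depends only on $A$, $F$ and $B$.*

Locally, then, the posterior profile distribution is the efficient normal approximation multiplied by the random log-concave factor $e^{g_n}$. The next lemma ties this factor to the complexity.

**LEMMA 2.** (i) *With probability at least $1-C/n$, $G_n(s)\le C\{N_n(\eta_0)+ns^2\}$ for all $|s|\le1$.*

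(ii) *If $\eta_0+sh\in\mathcal H$, then $G_n(s)\ge0$. If also $N_n(\eta_0+sh)\ge C\log n$, then $G_n(s)\ge cN_n(\eta_0+sh)$ with probability at least $1-C/n$.*

## 4. Main results and implications

All results in this section hold for $e_n^*$ as well as $e_n$.

**THEOREM 2.** *If $0<s\le1$ and $\eta_0\pm sh\in\mathcal H$, then*
$$\sup_{0<\alpha<1}|e_n(\alpha)|\le CM_n/s.$$

**REMARK 1.** For fixed $s$ and $r<1/2$ this is the order found in [8], here as a bound on coverage probabilities. It requires only one segment through $\eta_0$, rather than a submodel through each $\hat\eta_\theta$.

**THEOREM 3.** *There is a constant $K$ with the following property. Suppose that $0<s\le1$, $\eta_0+sh\in\mathcal H$ and $N_n(\eta_0+sh)\ge KN_n(\eta_0)$. Put*
$$\beta_n=\min\Big\{\frac{N_n(\eta_0+sh)}{s\sqrt n},\ \sqrt{\log n}\Big\}.$$
*Then for every $\alpha\in(0,1)$,*
$$e_n(\alpha)\ge\alpha-\Phi(z_\alpha-c\beta_n)-CM_n. \tag{2}$$
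*If the hypotheses hold with $-h$ in place of $h$, then $e_n(\alpha)\le\alpha-\Phi(z_\alpha+c\beta_n)+CM_n$.*

The two theorems match when the complexity grows by a sufficient factor over a distance comparable with the room available along $h$.

**COROLLARY 1.** *Let $M_n\to0$, $s_n\downarrow0$ and $\eta_0\pm s_nh\in\mathcal H$. Suppose that for a fixed $A\ne0$, $\eta_0+As_nh\in\mathcal H$ and $N_n(\eta_0+As_nh)\ge KN_n(\eta_0)$. Then for each fixed $\alpha$,*
$$|e_n(\alpha)|\asymp\min(1,M_n/s_n),$$
*and $e_n(\alpha)$ eventually has the sign of $A$.*

A second consequence is that a rate faster than the one at another point of the least favorable line never improves on that point's bound.

**COROLLARY 2.** *Suppose that for a fixed $s$ with $0<|s|\le1$, $\eta_0+sh\in\mathcal H$ and $\delta_n(\eta_0+sh)\asymp n^{-r_*}$, where $1/4<r_*<1/2$. If $\delta_n(\eta_0)=o(n^{-r_*})$, then $\liminf|e_n(\alpha)|/M_n(r_*)>0$ for each $\alpha$.*

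**REMARK 2.** The bounds are uniform over priors satisfying A4, so no such prior removes the loss. Calibrating the signed likelihood root by its normal limit does not remove it either.

## 5. Examples

### 5.1. The Cox model with current status data

Regard $w$ as a function of the linear predictor, and put
$$\mathsf h(z,v)=\frac{E\{Ww(\theta_0W+v)\mid Z=z\}}{E\{w(\theta_0W+v)\mid Z=z\}},$$
so that $h(z)=\mathsf h(z,\eta_0(z))$. We use two further conditions.

**E1.** $Z$ has a density between $1/B$ and $B$, and $\eta_0$ is nondecreasing with $|\eta_0|\le B-1$.

**E2.** For $z<z'$ and $|v|\le B$, $\ (z'-z)/B\le\mathsf h(z',v)-\mathsf h(z,v)\le B(z'-z)$.

Condition E2 does not involve $\eta_0$. It holds, for large enough $B$, in a two-sample problem in which $P(W=1\mid Z=z)$ stays away from 0 and 1 and has a derivative between two positive constants. This describes one group tending to be examined later than the other.

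**LEMMA 3.** *Assume E1.* (i) *For $\mathcal H=\mathcal H_1$, if $\eta_0(1)-\eta_0(0)\le\varepsilon$, then $N_n(\eta_0)\le C\{(n\varepsilon^2)^{1/3}+\log n\}$.*

(ii) *For any $\mathcal H$, let $0<\sigma\le1$, and suppose that $\eta+v\in\mathcal H$ for every $v$ whose supremum norm and Lipschitz constant are at most $\sigma$. Then $N_n(\eta)\ge c(n\sigma^2)^{1/3}$.*

The next result concerns the actual error of the nuisance estimator, and it requires no smoothness of the baseline.

**THEOREM 4.** *Assume E1 and E2, and let $\mathcal H=\mathcal H_1$. If $\gamma\ge n^{-1/2}$ and $P(\|\hat\eta_{\theta_0}-\eta_0\|_1\le\gamma)\ge1/2$, then*
$$\int_0^1e_n(\alpha)\,d\alpha\ \ge\ \frac{c}{\sqrt n\,\gamma}-Cn^{-1/6}. \tag{3}$$

So any baseline with nuisance rate $n^{-r}$, $1/3<r\le1/2$, has an average coverage error at least of order $n^{r-1/2}$. This order is attained.

**THEOREM 5.** *Assume E1 and E2, and let $\mathcal H=\mathcal H_1$.*

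(i) *Fix $1/3<r<1/2$, and let all difference quotients of $\eta_0$ lie in $[\varepsilon_n,B\varepsilon_n]$, where $\varepsilon_n=n^{1-3r}$. Then $\delta_n(\eta_0)$ and the median of $\|\hat\eta_{\theta_0}-\eta_0\|$ are of exact order $n^{-r}$. For each fixed $\alpha$,*
$$e_n(\alpha)\asymp e_n^*(\alpha)\asymp n^{r-1/2}.$$

(ii) *If $\eta_0$ is constant, then $E\|\hat\eta_{\theta_0}-\eta_0\|_1\le Cn^{-1/2}$, and $\int_0^1e_n(\alpha)\,d\alpha\ge c$ for large $n$.*

Accuracy can be recovered by giving up the faster rates. Let
$$\mathcal H_1^+=\{\eta: z\mapsto\eta(z)+z\text{ is nondecreasing},\ |\eta|\le B\}.$$
Profiling over this class is again a monotone fit, with offset $-Z$. It does not require an estimate of $h$.

**THEOREM 6.** *Assume E1, and suppose that $\mathsf h(\cdot,v)$ has Lipschitz constant at most $B$ for $|v|\le B$. If $\mathcal H=\mathcal H_1^+$, then $\delta_n(\eta_0)\asymp n^{-1/3}$ and*
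$$\sup_\alpha\{|e_n(\alpha)|+|e_n^*(\alpha)|\}\le Cn^{-1/6},$$
*uniformly over the baselines allowed by E1.*

### 5.2. The partly linear normal model with current status data

Here the distribution of the data is fixed and only the radius changes. We take $M=\mathcal J(\eta_0)+\varepsilon_n$, with $0\le\varepsilon_n\to0$. Constants may now depend on the fixed distribution.

**E3.** $Z$ has a density bounded away from zero and infinity. The function $\eta_0$ belongs to $C^4[0,1]$, with $\eta_0''(0)=\eta_0''(1)=0$ and $J(\eta_0)>0$. Also $J(h)<\infty$, and $\mathcal J(\eta_0+s_*h)<\mathcal J(\eta_0)$ for some $s_*\neq0$.

The last condition says that $h$ is not tangent to the $\mathcal J$-sphere through $\eta_0$. It holds, for instance, if $\theta_0=0$, $Q$ and $W$ are independent given $Z$, and $E(W\mid Z)=\eta_0(Z)$.

**LEMMA 4.** *Assume E3, let $\mathcal H=\mathcal H_2$, and put $\bar\varepsilon_n=\max(\varepsilon_n,n^{-3/8})$. For large $n$:*

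(i) *$N_n(\eta_0)\le C(n\bar\varepsilon_n)^{1/5}$.*

(ii) *If $J(\eta)\ge J(\eta_0)/2$ and $\mathcal J(\eta)\le M-\sigma$ with $n^{-3/8}\le\sigma\le1$, then $N_n(\eta)\ge c(n\sigma)^{1/5}$.*

**THEOREM 7.** *Assume E3 and let $\mathcal H=\mathcal H_2$. For each fixed $\alpha$,*
$$|e_n(\alpha)|\asymp|e_n^*(\alpha)|\asymp n^{-3/10}\,\bar\varepsilon_n^{\,-4/5}.$$
*In particular, the coverage error tends to zero if and only if $n^{3/8}\varepsilon_n\to\infty$. If $\varepsilon_n=n^{4-10r}$ with $2/5<r\le7/16$, then the median of $\|\hat\eta_{\theta_0}-\eta_0\|$ is of exact order $n^{-r}$, and the coverage error is of exact order $n^{8r-7/2}$.*

**REMARK 3.** The standardized distance to the boundary along $h$ is of order $D_n=\sqrt n\,\varepsilon_n$ in both examples. In Theorem 5(i) the error is of order $D_n^{-1/3}$. In Theorem 7 it is still bounded away from zero when $D_n=n^{1/8}$. Both differ sharply from the normal-tail decay in fixed dimension [18].

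## 6. Future work

Our exact orders concern one-sided limits for a scalar parameter. For equal-tailed intervals the two displacements partly cancel, and the order of what remains is not determined here. Nor do we identify the constants in Theorems 5 and 7. It would be useful to allow vector parameters and unbounded classes, and to choose the enlargement in Theorem 6 from the data.

## APPENDIX

Write $N=N_n(\eta_0)$ and $f_i=f(Z_i)$. Every argument of $\ell_i$ below lies in a fixed bounded interval, on which $|\ell_i'|,|\ell_i'''|\le C$ and $-C\le\ell_i''\le-c$. The finite-sample coverage bounds are trivial when $n$ is bounded or $M_n>1$, so these cases are excluded in their proofs.

We use the symmetrization and contraction inequalities [11], and the following form of Talagrand's inequality.

**T1** ([10], Theorems 1.1 and 1.2). Let $S=\sup_f\sum_if(X_i)$ be taken over a countable class of centered functions with $|f|\le b$ and $nEf^2\le u$. Then
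$$P(|S-ES|\ge y)\le2\exp\{-y^2/(2u+4bES+3by)\}.$$

By convexity of $\mathcal H$, $\psi_n(\eta,u)$ is nondecreasing in $u$ and $\psi_n(\eta,u)/\sqrt u$ is nonincreasing. Hence $\psi_n(\eta,\cdot)$ is continuous, and
$$\psi_n(\eta,u)\le\{uN_n(\eta)\}^{1/2}\quad\text{for }u\ge N_n(\eta), \tag{4}$$
with equality at $u=N_n(\eta)$ if $N_n(\eta)>\log n$. It follows that
$$\psi_n(\eta,u)\ge\kappa u\ \text{ with }\ 0<\kappa\le1\quad\Longrightarrow\quad N_n(\eta)\ge\kappa^2u. \tag{5}$$

**LEMMA A.1.** *Let $\eta\in\mathcal H$ and $0<\lambda\le1/2$, and let $\zeta=\zeta(X)$ satisfy $|\zeta|\le C$ and $E(\zeta\mid Z)=0$. With probability at least $1-4/n$, for all $f\in\mathcal H-\eta$,*
$$\Big|\sum_i\zeta_if_i\Big|\vee\Big|\sum_if_i^2-n\|f\|^2\Big|\le\lambda n\|f\|^2+C_\lambda N_n(\eta).$$

PROOF. This is the localization argument of [3]. Let $u=AN_n(\eta)$ with $A\ge1$, and take the supremum of each left-hand term over $n\|f\|^2\le u$. By symmetrization, contraction and (4), both suprema have expectation at most $Cu/\sqrt A$. By T1 and $N_n(\eta)\ge\log n$, both are at most $Cu/\sqrt A$ with probability at least $1-4/n$, where $C$ does not depend on $A$. Choose $A$ so that this bound is at most $\lambda u$. If $n\|f\|^2>u$, apply the bound to $f\{u/(n\|f\|^2)\}^{1/2}$, which also lies in $\mathcal H-\eta$. □

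Let $\Omega_n$ be the event on which the following two statements hold.

- Lemma A.1 holds at $\eta_0$ for $\zeta=\dot\ell$ and for $\zeta=V\ddot\ell$, with a sufficiently small constant $\lambda$.
- The sums of $V\dot\ell$, $h\dot\ell$, $Vh\ddot\ell$ and $V^2\ddot\ell+\tilde I_0$ over the sample are at most $C\sqrt{n\log n}$ in absolute value.

The definition of $h$ gives $E(V\ddot\ell\mid Z)=0$, so all these variables are centered. With Hoeffding's inequality, $P(\Omega_n^c)\le C/n$.

**PROOF OF LEMMA 1.** Let $a_i$ stand for either $W_i$ or $h_i$. On $\Omega_n$, for $|x|\le2B$ and $f\in\mathcal H-\eta_0$,
$$\begin{aligned}\sum_i\{\ell_i(xa_i+f_i)-\ell_i(xa_i)\}&\le\sum_i\dot\ell_if_i+C|x|\sum_i|f_i|-c\sum_if_i^2\\&\le C(N+nx^2)-cn\|f\|^2.\end{aligned} \tag{6}$$
Take $a_i=W_i$ and $x=\theta-\theta_0$. □

**PROOF OF THEOREM 1.** Put
$$p(x)=\sup_{f\in\mathcal H-\eta_0}\sum_i\{\ell_i(xW_i+f_i)-\ell_i(0)\}.$$
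Then $\log\{pl_n(\theta_0+x)/pl_n(\theta_0)\}=p(x)-p(0)$. Replacing $W_i$ by $h_i$ turns $p(x)$ into $G_n(-x)$, so $p(0)=G_n(0)$. Both functions are partial suprema of jointly concave functions over a convex set, and hence are concave.

Work on $\Omega_n$, with $x=t/\sqrt n$, and let constants depend on $A$. Then $nx^2\le A^2N$. By (6), both suprema may be restricted to $n\|f\|^2\le CN$. For such $f$, put $D_i=xh_i+f_i$. Lemma A.1 gives $\sum_iD_i^2\le CN$. Since $xW_i+f_i=xV_i+D_i$, Taylor expansion gives
$$\begin{aligned}\sum_i\{\ell_i(xV_i+D_i)-\ell_i(D_i)\}={}&x\sum_iV_i\dot\ell_i+\frac{x^2}2\sum_iV_i^2\ddot\ell_i+x\sum_iV_i\ddot\ell_if_i+x^2\sum_iV_ih_i\ddot\ell_i\\&+O\Big(|x|\sum_iD_i^2+x^2\sum_i|D_i|+n|x|^3\Big).\end{aligned}$$
The first term is $tL_n$. The second is $-\tilde I_0t^2/2+O(x^2\sqrt{n\log n})$. The third is $O(|x|N)$ by Lemma A.1, and the fourth is $O(x^2\sqrt{n\log n})$. Since $\sum_i|D_i|\le C\sqrt{nN}$, $|x|\le A\sqrt{N/n}$ and $\log n\le N$, every error is $O(|x|N)=O(M_n|t|)$, uniformly in $f$. Taking suprema proves (1). □

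**PROOF OF LEMMA 2.** On $\Omega_n$, concavity of $\ell_i$ and (6) give
$$G_n(s)\le\Big|s\sum_ih_i\dot\ell_i\Big|+C(N+ns^2)\le C(N+ns^2).$$
This is (i).

For (ii), let $\eta_1=\eta_0+sh$ and $N_1=N_n(\eta_1)$. The choice $k=\eta_1$ shows that $G_n(s)\ge0$. Let
$$\mathcal F=\{f\in\mathcal H-\eta_1:n\|f\|^2\le N_1\},\qquad S=\sup_{f\in\mathcal F}\sum_i\dot\ell_if_i.$$
Given the covariates, $\dot\ell_i$ is centered and takes two values, one in $[c,C]$ and one in $[-C,-c]$. It therefore lies between $c\xi_i$ and $C\xi_i$ in the convex order. Since $S$ is convex in each $\dot\ell_i$, replacing them one at a time and using equality in (4) gives $cN_1\le ES\le CN_1$.

By T1, $S\ge cN_1/2$ except with probability $2e^{-c'N_1}\le2/n$. By Lemma A.1 at $\eta_1$, $\sup_{\mathcal F}\sum_if_i^2\le CN_1$ except with probability $4/n$. For $0<\tau\le1$, the functions $\tau f$ also lie in $\mathcal H-\eta_1$, so
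$$G_n(s)\ge\tau cN_1/2-C\tau^2N_1.$$
Choose $\tau$ to be a small constant. □

Fix $T=A_0\sqrt{\log n}$, with $A_0$ a constant so large that $\tilde I_0T^2/4\ge\log n$ and, on $\Omega_n$, $\tilde I_0T/4\ge|L_n|+2\sqrt{\log n}$. Define
$$\Xi(x)=\int_0^\infty e^{xt-\tilde I_0t^2/2}\,dt.$$

**LEMMA A.2.** *On $\Omega_n$, let $|\beta_+|,|\beta_-|\le\sqrt{\log n}$, and suppose that $g_n(t)\le-\beta_+t$ and $g_n(-t)\ge\beta_-t$ for $0\le t\le T$. Then*
$$\frac{U_n}{1-U_n}\ge\frac{\Xi(\beta_--L_n-CM_n)}{\Xi(L_n-\beta_++CM_n)}. \tag{7}$$
*If $\beta_+=\beta_-=\beta$, then*
$$U_n\wedge U_n^*\ge\Phi\{(\beta-L_n-CM_n)/\tilde I_0^{1/2}\}. \tag{8}$$

PROOF. Let $q(t)=p(t/\sqrt n)-p(0)$. The posterior density of $t$ is proportional to $e^{q(t)}\rho(\theta_0+t/\sqrt n)/\rho(\theta_0)$. By A4, the logarithm of the prior ratio is $O(M_n|t|)$ on $[-T,T]$, and the ratio is bounded everywhere. Put
$$x=L_n-\beta_++C_1M_n,\qquad y=\beta_--L_n-C_1M_n.$$
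For a suitable $C_1$, (1) gives
$$q(t)\le xt-\tilde I_0t^2/2,\qquad q(-t)\ge yt-\tilde I_0t^2/2\qquad(0\le t\le T), \tag{9}$$
and the same inequalities hold with the log prior ratio added to $q$. For large $n$, $|x|,|y|\le\tilde I_0T/4$.

For $t>T$, concavity gives $q(t)\le(t/T)q(T)\le-\tilde I_0Tt/4$. Also $yt-\tilde I_0t^2/2\le-\tilde I_0Tt/4$ there. The unnormalized mass of $\{t>0\}$ is therefore at most $\Xi(x)+C/n$, and that of $\{t\le0\}$ is at least $\Xi(y)-C/n$. On the range concerned $\Xi'\ge c/\log n$, and $M_n\ge n^{-1/2}\log n$. Thus both terms $C/n$ are absorbed by increasing $C_1$ by one. This proves (7).

If $\beta_+=\beta_-$, then $y=-x$, and $\Xi(-x)/\{\Xi(-x)+\Xi(x)\}=\Phi(-x/\tilde I_0^{1/2})$. This gives (8) for $U_n$.

For $U_n^*$ it suffices to show that $R_n\le x/\tilde I_0^{1/2}$. If $x\ge0$, this follows from $\sup_{t\ge0}q(t)\le x^2/(2\tilde I_0)$. If $x<0$, then $q<0$ on $t>0$, while $q(x/\tilde I_0)\ge x^2/(2\tilde I_0)$ by (9). The claim again follows. □

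By the Berry–Esseen theorem, $L_n/\tilde I_0^{1/2}$ is within $Cn^{-1/2}$ of the standard normal law in Kolmogorov distance. So if (8) holds with a nonrandom $\beta$ outside an event of probability $C/n$, then
$$P(U_n\le\alpha)\vee P(U_n^*\le\alpha)\le\Phi(z_\alpha-\beta/\tilde I_0^{1/2})+CM_n. \tag{10}$$
Replacing $(\theta,W,h)$ by $(-\theta,-W,-h)$ changes $U_n$ and $U_n^*$ into $1-U_n$ and $1-U_n^*$. It gives the mirror image of (8), and hence of (10).

**PROOF OF THEOREM 2.** On $\Omega_n$ we have $G_n(\pm s)\ge0$ and $G_n(0)\le CN$. Concavity yields $|G_n(x)-G_n(0)|\le CN|x|/s$ for $|x|\le s$. That is, $|g_n(t)|\le b|t|$ for $|t|\le s\sqrt n$, where $b=CM_n/s$. We may assume that $b\le1$, and then $s\sqrt n\ge CN\ge T$. Apply (10) with $\beta=-b$, and then apply its mirror image. □

**PROOF OF THEOREM 3.** Let $N_1=N_n(\eta_0+sh)$. By Lemma 2, with probability at least $1-C/n$, the event $\Omega_n$ holds and
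$$cN_1\le G_n(s)\le C(N+ns^2),\qquad G_n(0)\le CN.$$
If $K$ is large, these inequalities imply that $G_n(s)-G_n(0)\ge c'N_1$ and $ns^2\ge c'N_1\ge T^2$. By concavity,
$$G_n(x)-G_n(0)\ge c'N_1x/s,\qquad G_n(-x)-G_n(0)\le-c'N_1x/s\qquad(0\le x\le s).$$
Lemma A.2 therefore applies with $\beta_+=\beta_-=(c'\wedge1)\beta_n$. Since $\tilde I_0\le C$, (10) gives (2). The last assertion is the mirror image. □

**PROOF OF COROLLARIES 1 AND 2.** For fixed $\alpha$, $|\alpha-\Phi(z_\alpha\mp c\beta)|\ge c_\alpha\min(1,\beta)$. In Corollary 1, $\min(1,\beta_n)$ is at least a constant times $\min(1,M_n/s_n)$, and $M_n$ is of smaller order. Theorem 2 gives the matching upper bound. In Corollary 2, $\beta_n\asymp M_n(r_*)$ and $M_n=o(\beta_n)$. □

The examples need one more elementary bound.

**LEMMA A.3.** *Let $1\le m\le n$. Let $\chi_1,\dots,\chi_m$ have disjoint supports, with $|\chi_j|\le1$ and $c/m\le\|\chi_j\|^2\le C/m$. For $\zeta_i=\xi_i$ or $\zeta_i=\dot\ell_i$, put $Y_j=\sum_i\zeta_i\chi_j(Z_i)$. Then*
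$$E\sum_j|Y_j|\ge c\sqrt{nm},\qquad\operatorname{Var}\Big(\sum_j|Y_j|\Big)\le Cn.$$

PROOF. We have $EY_j^2\ge cn/m$ and $EY_j^4\le C(n/m)^2$. Hölder's inequality gives $E|Y_j|\ge c\sqrt{n/m}$. Changing one observation changes $\sum_j|Y_j|$ by at most $C$, so the variance bound follows from the Efron–Stein inequality. □

By the *tents* we mean the functions $\chi_j$ of height $1/2$ and slopes $\pm m$ supported on $[(j-1)/m,j/m]$.

**PROOF OF LEMMA 3.** (i) Bounds of this form are known for a fixed design [4, 21]. We give the argument for $\psi_n$. Assume without loss of generality that $\varepsilon\le2B$, and let $m=(n\varepsilon^2)^{1/3}$ and $u=n\delta^2\ge m\vee\log n$. For $k\in\mathcal H_1$, let $\bar k$ be $k$ clipped to $[\eta_0(0),\eta_0(1)]$. The two terms in
$$k-\eta_0=(\bar k-\eta_0)+(k-\bar k)$$
never have opposite signs, so each has norm at most $\|k-\eta_0\|$.

The first terms are bounded by $\varepsilon$ and have $\nu$-bracketing entropy at most $C\varepsilon/\nu$ ([19], Theorem 2.7.5). Their entropy integral up to $\delta$ is at most $I=C(\delta+\sqrt{\varepsilon\delta})$. By Lemma 3.4.2 of [19], their contribution to $\psi_n(\eta_0,u)$ is at most
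$$C(\sqrt n\,I+\varepsilon I^2/\delta^2)\le C(\sqrt u+m^{3/4}u^{1/4}+m). \tag{11}$$
Here we used $\varepsilon^2/\delta=m^3/\sqrt{nu}\le Cm$.

The second terms are nondecreasing and bounded by $2B$. Let $\Psi$ be the expected Rademacher supremum over all such functions $f$ with $n\|f\|^2\le u$. The projection of a standard normal vector on the monotone cone in $\mathbb R^n$ has expected squared norm $\sum_{j\le n}1/j$ [1]. Conditioning on the $Z_i$ and comparing signs with normal variables, we obtain
$$\Psi\le C\sqrt{\log n}\,\Big(E\sup_f\sum_if_i^2\Big)^{1/2}\le C\{(u+\Psi)\log n\}^{1/2},$$
where the last step is symmetrization and contraction. Thus $\Psi\le C\sqrt{u\log n}$. Together with (11), this gives $\psi_n(\eta_0,u)\le u$ at $u=A(m+\log n)$ for a large constant $A$.

(ii) We may assume that $n\sigma^2\ge1$. Let $m=\lceil(n\sigma^2)^{1/3}\rceil$, and use the tents to form $v=(\sigma/m)\sum_j\pm\chi_j$. For all signs, $\eta+v\in\mathcal H$ and $n\|v\|^2\le m$. Lemma A.3 gives $\psi_n(\eta,m)\ge c\sigma\sqrt{n/m}\ge cm$. Now apply (5). □

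The function $\mathsf h$ is Lipschitz in $v$, because $w$ is smooth and positive. So under E2, for $z<z'$ and $d=\eta_0(z')-\eta_0(z)$,
$$(z'-z)/B-Cd\le h(z')-h(z)\le B(z'-z)+Cd. \tag{12}$$
Under E1 there is consequently a constant $s_0>0$ such that, for $0<s\le s_0$,
$$\eta_0+sh+v\in\mathcal H_1\quad\text{if }v\text{ has supremum norm and Lipschitz constant at most }s/B. \tag{13}$$

**PROOF OF THEOREM 4.** We may assume that $\gamma\le n^{-1/3}$, since otherwise the bound for $\gamma=n^{-1/3}$ obtained below with $\beta=0$ is enough. By Lemma 3(i), $M_n\le Cn^{-1/6}$.

*Step 1: a bound on the slope.* Put $\hat f=\hat\eta_{\theta_0}-\eta_0$ and $\varrho_i=\ell_i'(\hat f_i)$. Optimality of $\hat f$ and concavity of $\ell_i$ give, on $\Omega_n$ and for all $f\in\mathcal H_1-\eta_0$,
$$\sum_i\varrho_if_i\le\sum_i\varrho_i\hat f_i\le\sum_i\dot\ell_i\hat f_i\le CN. \tag{14}$$
The last inequality uses Lemmas 1 and A.1. The tangent bound
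$$\ell_i(xh_i+f_i)\le\ell_i(\hat f_i)+\varrho_i(xh_i+f_i-\hat f_i)$$
and the first inequality in (14) show that $G_n(-x)\le G_n(0)+x\sum_i\varrho_ih_i$. Taking $f=s_0h+v$ in (14), with $v$ as in (13), we get
$$g_n(t)\le\frac t{s_0\sqrt n}\Big(CN-\sum_i\varrho_iv_i\Big)\qquad(t\ge0). \tag{15}$$
On the other side, $G_n(s_0)\ge0$, $G_n(0)\le CN$ and concavity give $g_n(-t)\ge-CM_nt$ for $0\le t\le T$.

*Step 2: the choice of $v$.* Let $m=\lceil An\gamma^2\rceil$ for a large constant $A$. Use the tents and $\zeta_i=\dot\ell_i$ to define
$$v=\frac{s_0}{Bm}\sum_j\operatorname{sign}(Y_j)\chi_j.$$
Since $|\varrho_i-\dot\ell_i|\le C|\hat f_i|$,
$$\sum_i\varrho_iv_i\ge\frac{s_0}{Bm}\Big(\sum_j|Y_j|-C\sum_i|\hat f_i|\Big).$$
Each of the following statements fails with probability at most $1/16$.

- $\sum_j|Y_j|\ge c\sqrt{nm}$. This follows from Lemma A.3 and Chebyshev's inequality, because $m\ge A$.
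- $|\sum_i|\hat f_i|-n\|\hat f\|_1|\le C\sqrt n$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality, because $|\hat f|$ has total variation at most $4B$.
- $|L_n|\le C$.

Let $\mathcal E$ be the event that these three statements, $\Omega_n$ and $\|\hat f\|_1\le\gamma$ all hold. For large $n$, $P(\mathcal E)\ge1/4$. On $\mathcal E$ we have $\sum_i|\hat f_i|\le Cn\gamma\le C\sqrt{nm/A}$. For $A$ large, it follows that $\sum_i\varrho_iv_i\ge c\sqrt{n/m}\ge c'/\gamma$.

*Step 3: the coverage.* Use this $v$ in (15) on $\mathcal E$, and $v=0$ elsewhere. Put $a=L_n+CM_n$ and $\beta=c/(\sqrt n\gamma)\le1$. By (7), on $\Omega_n$,
$$U_n\ge\frac{\Xi(-a)}{\Xi(-a)+\Xi(a-\beta1_{\mathcal E})}\ge\Phi(-a/\tilde I_0^{1/2})+c\beta1_{\mathcal E}.$$
The second inequality holds because $a$ is bounded on $\mathcal E$ and $\Xi'>0$. Taking expectations and using the Berry–Esseen theorem gives $EU_n\ge1/2+c\beta/4-CM_n$. With $v=0$ throughout, the same argument gives this bound with $\beta=0$ for any $\gamma$. Finally, $\int_0^1e_n(\alpha)\,d\alpha=EU_n-1/2$. □

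**PROOF OF THEOREM 5.** (i) Lemma 3 gives $N\asymp(n\varepsilon_n^2)^{1/3}=n^{1-2r}$. By (12), $\eta_0\pm s_nh\in\mathcal H_1$ for $s_n=c\varepsilon_n$. By (13) and Lemma 3(ii),
$$N_n(\eta_0+As_nh)\ge cA^{2/3}n^{1-2r}\ge KN$$
for a large fixed $A$ and all large $n$. Corollary 1 gives errors of order $M_n/s_n\asymp n^{r-1/2}$.

Let $\gamma_n$ be the median of $\|\hat\eta_{\theta_0}-\eta_0\|$. Lemma 1 gives $\gamma_n\le Cn^{-r}$. Theorem 2 bounds the left side of (3) by $Cn^{r-1/2}$. Theorem 4 with $\gamma=\gamma_n\vee n^{-1/2}$ then forces $\gamma_n\ge cn^{-r}$.

(ii) Order the observations by $Z$, so that $\hat f_1\le\dots\le\hat f_n$. Suppose that $\hat f_j>0$, and let $l\le j$ be the first index with $\hat f_l=\hat f_j$. A small common decrease of $\hat f_l,\dots,\hat f_n$ is feasible. Hence
$$0\le\sum_{i\ge l}\varrho_i\le\sum_{i\ge l}\dot\ell_i-c(n-l+1)\hat f_j,$$
and so
$$(\hat f_j)_+\le C\max_{l\le j}\frac{|\sum_{i\ge l}\dot\ell_i|}{n-l+1}.$$
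Given the covariates, Doob's inequality on dyadic blocks bounds the expectation of the right side by $C(n-j+1)^{-1/2}$. Similarly, $E(\hat f_j)_-\le Cj^{-1/2}$. Summing over $j$ and using the total variation bound from Step 2 above gives $E\|\hat f\|_1\le Cn^{-1/2}$. Markov's inequality and Theorem 4 complete the proof. □

**PROOF OF THEOREM 6.** Adding $z$ to each member of $\mathcal H_1^+$ gives monotone functions with values in an interval of length $2B+1$. The bound (11), with $\varepsilon=2B+1$, therefore gives $N\le Cn^{1/3}$. Lemma 3(ii) with $\sigma=1$ gives the reverse inequality.

In the notation of (12), $|h(z')-h(z)|\le B(z'-z)+Cd$. The increment of $\eta_0(z)+z\pm sh(z)$ is thus at least $(1-Cs)d+(1-Bs)(z'-z)$. So $\eta_0\pm sh\in\mathcal H_1^+$ for a small constant $s$, and Theorem 2 applies. □

**PROOF OF LEMMA 4.** (i) Let $k=\eta_0+f\in\mathcal H_2$. Then
$$J(k)\le M-\|k\|_\infty\le J(\eta_0)+\varepsilon_n+\|f\|_\infty.$$
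Two integrations by parts and E3 give $|\int\eta_0''f''|\le C\|f\|_\infty$. Therefore
$$J(f)^2=J(k)^2-J(\eta_0)^2-2\int\eta_0''f''\le C(\varepsilon_n+\|f\|_\infty). \tag{16}$$

For $m\ge1$, let $|f|_m^2=\|f\|^2+m^{-4}J(f)^2$. The Sobolev embedding on intervals of length $1/m$ gives $\|f\|_\infty^2\le Cm|f|_m^2$. In the Hilbert norm $|\cdot|_m$, point evaluations thus have squared norm at most $Cm$. For $\zeta_i=\xi_i$ or $\dot\ell_i$, it follows that
$$E\sup_{|f|_m\le R}\sum_i\zeta_if_i\le CR\sqrt{nm}. \tag{17}$$

Now take $m=(n\bar\varepsilon_n)^{1/5}\ge n^{1/8}$, and suppose that $n\|f\|^2\le Am$ with $A\ge1$. Substituting
$$\|f\|_\infty\le C\{\sqrt A\,m/\sqrt n+m^{-3/2}J(f)\}$$
in (16) and using $m^8\ge n$, we get
$$J(f)^2\le C(\bar\varepsilon_n+\sqrt A\,m/\sqrt n+m^{-3})\le C\sqrt A\,m^5/n. \tag{18}$$
Hence $|f|_m^2\le CAm/n$. By (17), $\psi_n(\eta_0,Am)\le C\sqrt A\,m\le Am$ for large $A$.

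(ii) Let $m=\lfloor\kappa(n\sigma)^{1/5}\rfloor$ for a small constant $\kappa$. In each of the $m$ cells of length $1/m$, place a rescaled copy of a fixed smooth bump on each half. Combine the two copies, with a unit coefficient vector, into a function $\chi_j$ such that $\int\eta''\chi_j''=0$.

For $v=\sqrt{m/n}\sum_j\pm\chi_j$, this orthogonality gives
$$J(\eta+v)\le J(\eta)+\frac{J(v)^2}{2J(\eta)}\le J(\eta)+Cm^5/n\le J(\eta)+\sigma/2.$$
Also $\|v\|_\infty\le n^{-2/5}\le\sigma/2$ for large $n$. Thus $\eta+v\in\mathcal H_2$ and $n\|v\|^2\le m$. Lemma A.3 gives $\psi_n(\eta,m)\ge cm$, and (5) applies. □

**PROOF OF THEOREM 7.** If $\varepsilon_n\ge n^{-3/8}$, apply Theorem 2 with $s=\varepsilon_n/\mathcal J(h)$. By Lemma 4(i), the error is at most $Cn^{-3/10}\varepsilon_n^{-4/5}$. If $\varepsilon_n<n^{-3/8}$, the asserted upper bound is a constant and is trivial.

For the lower bound, convexity of $\mathcal J$ and E3 give a $b>0$ such that $\mathcal J(\eta_0+sh)\le\mathcal J(\eta_0)-b|s|$ for $s$ between $0$ and $s_*$. Take $s$ with the sign of $s_*$ and $|s|=A\bar\varepsilon_n$. For a large fixed $A$ and all large $n$, Lemma 4 gives
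$$N_n(\eta_0+sh)\ge c(nbA\bar\varepsilon_n)^{1/5}\ge KN.$$
Theorem 3 applies, with $\beta_n$ at least a constant times $n^{-3/10}\bar\varepsilon_n^{\,-4/5}$. Since $\bar\varepsilon_n\to0$, $M_n$ is of smaller order than this quantity. The stated order of the coverage error follows.

It remains to identify the nuisance rate when $\varepsilon_n=n^{4-10r}$. Here $m=(n\varepsilon_n)^{1/5}=n^{1-2r}$, and $N\asymp m$ by Lemma 4. Lemma 1 gives the upper bound $Cn^{-r}$ for the median of $\|\hat f\|$, where $\hat f=\hat\eta_{\theta_0}-\eta_0$. By Lemma 2(ii) with $s=0$,
$$\sum_i\dot\ell_i\hat f_i\ge G_n(0)\ge cm$$
with probability at least $1-C/n$.

Suppose that $\|\hat f\|\le\kappa n^{-r}$ with $\kappa\le1$. Then (18) gives $|\hat f|_{m'}^2\le C\kappa^2m/n$ for $m'=m/\sqrt\kappa$. By (17), the expected supremum of $\sum_i\dot\ell_if_i$ over this ball is at most $C\kappa^{3/4}m$. Markov's inequality now gives
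$$P(\|\hat f\|\le\kappa n^{-r})\le C\kappa^{3/4}+C/n,$$
which is below $1/2$ for small $\kappa$ and large $n$. □
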